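\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Sh}{\widehat{\mathcal S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sure Screening with a Majority of Outliers:\\ Exact Breakdown Points for Linear Mixed Models\\ with Independent Covariates of Known Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust screening methods for linear mixed models rank covariates by marginal statistics, and every such ranking can fail when half of the data are outliers.
We show that one half is not the limit for screening itself, and we find the limit exactly.
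Assume independent covariates with a known common law, bounded sparse coefficients, and a noise density in a known compact family.
The breakdown point of sure screening is then a total variation distance to independence if an adversary chooses which data to replace.
It is $1-1/\Lambda$, for an explicit integral $\Lambda$, if outliers of arbitrary value fall at random positions.
For unbounded covariates, the second value equals one for every nonzero coefficient.
The formulas hold for the replacement of whole clusters. They also hold for single observations, if clusters are large on average and the random effects are suitably bounded.
A voting procedure that searches over sparse adjustments attains both values, with a list of $O(s)$ covariates at sparsity $s$.
Its marginal version makes one pass over the $p$ covariates and needs $O(\log p)$ clusters. For coefficient vectors of bounded norm, it already attains the value one above.
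For Gaussian covariates and errors and arbitrary random effects, we obtain linear-time procedures that use no variance components.
They attain the exact signal boundary for large clusters and weak signals and, over a stated range, the minimax rate when only a fraction $\alpha$ of the $m$ clusters is intact.
In that rate the effective number of clusters is $\alpha^2m$.
\end{abstract}

\section{Introduction}

Linear mixed models (LMMs) are the usual tool for clustered and longitudinal data (Laird and Ware, 1982).
When the number $p$ of candidate fixed effects is very large, the analysis starts with sure independence screening (SIS; Fan and Lv, 2008), which returns a short list of covariates meant to contain all the active ones.
Large studies also contain faulty measurements and faulty clusters, and many robust versions of SIS have been proposed (e.g., Li et al., 2012; Ghosh and Thoresen, 2021).
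For LMMs, the DPD-SISP procedure of Ghosh and Thoresen (2026) whitens each cluster with a proxy covariance and ranks the covariates by minimum density power divergence estimates of their marginal slopes.
Its global robustness is argued from the breakdown point of those estimates, whose best possible value is $1/2$.

The bound $1/2$, however, concerns equivariant estimators, which must return one answer (Donoho and Huber, 1983; Davies and Gather, 2005).
A screening procedure may keep the covariates favoured by the outliers as well as the true ones. It fails only if the true ones are crowded out.
So the breakdown point of a marginal estimator does not answer the underlying question: how much contamination can screening itself tolerate, and can a scalable method tolerate that much?

That a list can survive a majority of outliers is the starting point of list-decodable learning (Balcan et al., 2008; Charikar et al., 2017).
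With a fraction $\alpha$ of good data, the regression algorithms of Karmalkar et al.\ (2019) and Raghavendra and Yau (2020) use $p^{\mathrm{poly}(1/\alpha)}$ samples.
If the data come in large enough batches, a number of batches polynomial in $p$ and $1/\alpha$ suffices (Das et al., 2023; Diakonikolas et al., 2025).
Sparse means can be list-decoded from fewer samples (Diakonikolas et al., 2022), and longer lists give more accurate Gaussian means (Chen et al., 2025).
Diakonikolas et al.\ (2026) show that large values of clean covariates reduce the effect of outlying responses.
These works bound the order of the error for a whole parameter vector.
To our knowledge, none of them treats random effects or identifies the exact fraction of outliers at which a covariate is lost.

This paper gives the following answers.
\begin{itemize}
\item For independent covariates of known common law, bounded coefficients and a compact family of noise laws, we find the breakdown point of screening exactly, for adversarial and for random outlier positions (Theorem~\ref{T:main}). Below it, a list of $O(s)$ covariates suffices. Above it, no list of size $o(p)$ does.

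\item Suppose also that positions are random, the covariates are unbounded and the coefficient vector has bounded norm. Then a procedure running in time linear in $p$ tolerates any fixed fraction of outliers below one. This extends to Gaussian covariates whose unknown correlation matrix has bounded eigenvalues, for covariates with nonzero marginal slope. No marginal ranking gets beyond $1/2$ (Proposition~\ref{P:rank}).

\item For Gaussian covariates and errors and adversarially replaced clusters, we allow arbitrary random effects. With independent covariates, large clusters and weak total signal, linear time suffices to reach the exact signal boundary (Theorem~\ref{T:large}). We also give a finite-sample guarantee under arbitrary correlation, and show that its list size and signal condition have the optimal order over a stated range (Theorem~\ref{T:rate}).
\end{itemize}

The method lets each cluster vote for covariates and caps the total support that it can give to selected ones.
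Voting across subsamples is familiar in variable selection (Wang et al., 2014), and budgets for voters come from proportional elections (Aziz et al., 2017; Peters and Skowron, 2020).
The point here is that the cap can be set just above the support that a genuine cluster gives by chance. This setting is what attains the exact limit.

\section{Model Framework and Notation}\label{S:model}

The clean data consist of $m$ clusters with sizes $n_i$ and $n=\sum_i n_i$ observations in all:
\begin{equation}\label{E:lmm}
y_i=X_i\beta+Z_ib_i+e_i,\qquad i=1,\dots,m.
\end{equation}
Here $b_i\in\mathbb R^q$ are the random effects, and $\beta\in\mathbb R^p$ has at most $s\ge1$ nonzero entries.
The covariates $X$ are independent of $(Z,b,e)$, and $B\ge1$ is a known constant.

Contamination acts on $N$ \emph{units}, indexed by $u$, at one of two levels.
\begin{itemize}
\item[(C)] \emph{Cluster level.} The units are the clusters, which are IID and have a fixed size $n_0$. Thus $N=m$. We put $\xi=Zb+e$ and let $F$ be the law of $(\xi,Z)$ in one cluster.

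\item[(O)] \emph{Observation level.} The units are the observations, so $N=n$. The rows of $X$ are IID. The errors are IID with law $F$ and independent of $(Z,b)$. The rows $z_u$ of the $Z_i$ have norm at most $B$, and $n^{-1}\sum_in_i\|b_i\|^2\le B^2$; for unbounded random effects, one conditions on this event. We put $\xi=e$ and drop the argument $Z$ from all laws and votes below.
\end{itemize}
Let $x_j$ denote the $j$-th covariate in one unit. It is a vector at level (C) and a scalar at level (O). We assume (A1), (A2), and one of (A3) and (A3$'$).
\begin{itemize}
\item[(A1)] $F$ belongs to a known family $\mathcal F$ that is compact in total variation. Under each member, $\xi$ has a Lebesgue density given $Z$.
\item[(A2)] Every $x_j$ has the known law $\mu$, with mean zero and finite variance.
\item[(A3)] The covariates $x_1,\dots,x_p$ are independent.
\item[(A3$'$)] They are jointly Gaussian with $\mathrm{Cov}(x_j,x_k)=\Xi_{jk}\mathrm{Cov}(x_1)$, where $\Xi$ is an unknown correlation matrix with $\lambda_{\max}(\Xi)\le B$.
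\end{itemize}
Assumption (A1) allows non-Gaussian errors and random effects. It covers the Gaussian LMM with a common design $Z$ and variance components in a compact set with positive error variance.
At level (C), covariates may be constant within a cluster.

A replaced unit may receive any values of $y$, $X$ and $Z$, chosen with knowledge of all the clean data. There are two ways to choose the positions.
\begin{itemize}
\item[(Adv)] Any $\eps N$ or fewer units are replaced.
\item[(Hub)] Each unit is marked with probability $\eps$, independently of the others and of the data. Only marked units may be replaced. This includes Huber's gross-error model.
\end{itemize}
Units that are not replaced are called \emph{intact}. A procedure has \emph{list size} $d$ if its output $\Sh\subseteq\{1,\dots,p\}$ always satisfies $|\Sh|\le d$.

Fix $F$ and a coefficient value $t$ with $0<|t|\le B$. Let $N,p\to\infty$ with $s\log p=o(N)$ and $s=o(p)$, and with $m=o(n)$ at level (O).
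Call $\eps$ tolerable if some procedure of list size $o(p)$ has $\Pr(j\in\Sh)\to1$, uniformly over contaminations, over $s$-sparse $\beta$ with $\|\beta\|_\infty\le B$, and over $j$ with $\beta_j=t$.
The \emph{breakdown point of screening} at $t$ is the supremum of the tolerable $\eps$.

We write $\TV$ for total variation distance, with values in $[0,1]$, and $\Phi$ for the standard normal distribution function.

\section{Proposed Screening by Capped Voting}

\subsection{Votes and their Power}

Let $x\sim\mu$, $h\sim H$ and $(\xi,Z)\sim F$ be independent, and define
\[
P_{t,F,H}=\Law(x,v),\qquad v=(w,Z),\quad w=tx+h+\xi .
\]
Two such laws belong to covariate $j$.
The \emph{conditional} law $P_j^{C}$ has $t=\beta_j$ and $h=0$. It describes the response after the other fixed effects are subtracted.
The \emph{marginal} law is $P_j^{M}=\Law(x_j,X\beta+\xi,Z)$. Its slope $t$ is $\beta_j$ under (A3) and $(\Xi\beta)_j$ under (A3$'$).

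A \emph{vote of level $\pi$} is a measurable function $\varphi(x,v)\in[0,1]$ with
\begin{equation}\label{E:level}
\int\varphi(x,v)\,\mu(dx)=\pi\qquad\text{for every }v .
\end{equation}
It is a conditional randomization test (Cand\`es et al., 2018) based on one unit. Let $g_P(\pi)$ be the supremum of $E_P\varphi$ over votes of level $\pi$.

\subsection{The Cap-SIS Algorithm}

For each covariate $j$, let $\Theta_j$ be a finite set of nuisance values. Each unit $u$ computes votes $V_u(j,\theta)\in[0,1]$, $\theta\in\Theta_j$, from its own data. We call $(j,\theta)$ a \emph{candidate}.

\begin{algorithm}[H]
\caption{Cap-SIS with quota $\tau$ and cap $K$}\label{A:cap}
\begin{algorithmic}[1]
\STATE Set $\Sh=\emptyset$, and set the load $L_u=0$ for every unit.
\FOR{$j=1$ to $p$}
\STATE Let $\mathcal O=\{u:L_u<K\}$ be the \emph{open} units. The others are \emph{closed}.
\IF{some $\theta_j\in\Theta_j$ has $\sum_{u\in\mathcal O}V_u(j,\theta_j)\ge\tau N$}
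\STATE Add $j$ to $\Sh$, and add $V_u(j,\theta_j)$ to $L_u$ for each $u\in\mathcal O$.
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\Sh$.
\end{algorithmic}
\end{algorithm}

Each selection adds at least $\tau N$ to the total load, and no load exceeds $K+1$. Hence, for every data set,
\begin{equation}\label{E:size}
|\Sh|\le (K+1)/\tau .
\end{equation}
For a level $\pi$, an accuracy $\eta\in(0,1)$ and an integer $s_0\ge1$, the \emph{standard tuning} is
\begin{equation}\label{E:tune}
\zeta=\eta^3/768,\qquad d_0=\lceil s_0/\zeta\rceil,\qquad \tau=\pi+\eta/4,\qquad K=\tau d_0-1 .
\end{equation}

\subsection{Marginal and Conditional Versions}\label{S:versions}

For model \eqref{E:lmm} we use
\[
V_u(j,\theta)=
\begin{cases}
\varphi(x_{uj},\,y_u-X_u\gamma,\,Z_u)&\text{at level (C)},\\
\varphi(x_{uj},\,y_u-X_u\gamma-z_u^\top\tilde b_i)&\text{at level (O), for $u$ in cluster $i$}.
\end{cases}
\]
The nuisance value $\theta$ consists of a vote $\varphi$ from a finite dictionary $\mathcal D_\pi$, a vector $\gamma$ and, at level (O), points $\tilde b_1,\dots,\tilde b_m$ of a finite grid $\mathcal G$.

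The \emph{marginal} version fixes $\gamma=0$.
The \emph{conditional} version allows every $\gamma$ with $\gamma_j=0$ and at most $s-1$ nonzero entries, taken from a grid of $O(s)$ points.
Both run Algorithm~\ref{A:cap} with the standard tuning for each multiple $\pi$ of $\eta/8$ in $(0,1]$, and return the union of the lists.
We take $s_0=s$ under (A3), and a constant under (A3$'$).

Appendix~\ref{S:proofmain} constructs this constant, the dictionaries and the grids. None of them depends on $\eps$ or on the unknown $F$.
The maximization over $\tilde b_1,\dots,\tilde b_m$ splits over clusters. So the marginal version needs $O(Np)$ evaluations of votes. The conditional version needs $N(Csp)^s$, for a constant $C$.

\section{Theoretical Guarantees}

\subsection{Population-level Justification}

Let $P=P_{t,F,H}$, and let $\lambda$ be the product of Lebesgue measure and $\Law(Z)$. By (A1), $P$ has a density $f(x,v)$ with respect to $\mu\otimes\lambda$. Define
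\[
\Delta(P)=\inf_Q\TV(P,\mu\otimes Q),\qquad
\Lambda(P)=\int f^*(v)\,\lambda(dv),\qquad f^*(v)=\operatorname*{ess\,sup}_{x\sim\mu}f(x,v),
\]
where $Q$ ranges over all laws of $v$. The \emph{critical fraction} $\eps^*$ and the \emph{margin} $\kappa_\eps$ are
\[
\begin{array}{lll}
\text{(Adv):}&\eps^*(P)=\Delta(P),&\kappa_\eps(P)=\sup_\pi\{g_P(\pi)-\eps-\pi\};\\[3pt]
\text{(Hub):}&\eps^*(P)=1-1/\Lambda(P),\quad&\kappa_\eps(P)=\sup_\pi\{(1-\eps)g_P(\pi)-\pi\}.
\end{array}
\]

\begin{theorem}\label{T:pop}
Under (A1) and (A2), the following results hold.
\begin{itemize}
\item[a)] $\Delta(P)=\sup_\pi\{g_P(\pi)-\pi\}$ and $\Lambda(P)=\sup_{\pi>0}g_P(\pi)/\pi$. Hence $\kappa_\eps(P)>0$ if and only if $\eps<\eps^*(P)$.
\item[b)] If $t\ne0$ and $\mu$ has unbounded support, then $\Lambda(P)=\infty$. If $\mu$ has no atoms, then $\Delta(P_{t,F,H})\to1$ as $|t|\to\infty$.
\end{itemize}
\end{theorem}

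All proofs are in Appendix~\ref{APP}. The dualities in Part (a) have known counterparts in information theory. The first is a form of the saddle point of Polyanskiy (2013), and $\log\Lambda$ is the maximal leakage of Issa et al.\ (2020).

The covariate law matters. For a symmetric $\pm1$ scalar covariate and $\mathcal N(0,\sigma^2)$ noise, $\Delta=\Phi(|t|/\sigma)-1/2$ and $\Lambda=2\Phi(|t|/\sigma)$. Both critical fractions then stay below $1/2$.

\subsection{Sure Screening and the Exact Breakdown Point}

We first give a result that does not involve the LMM. Let $V_u^\circ$ denote votes computed from the clean data.
\begin{itemize}
\item[(B1)] The clean votes are independent across units. There is a set $\mathcal E$ of at most $s_0$ covariates and, for each candidate $(k',\theta')$, a set $\mathcal N(k',\theta')$ of at most $s_0$ covariates, such that
\[
E\big[\{V_u^\circ(k,\theta)-\pi\}\{V_u^\circ(k',\theta')-\pi\}\big]\le\zeta
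\]
for all $u$ and $\theta$ whenever $k\notin\mathcal E\cup\mathcal N(k',\theta')$.
\end{itemize}

\begin{lemma}\label{L:cap}
Run Algorithm~\ref{A:cap} with the tuning \eqref{E:tune} and at most $M$ candidates, and assume (B1). Then $|\Sh|\le d_0$. With probability at least $1-M^2e^{-N\zeta^2/2}$, for every contamination, $\Sh$ contains each $j$ such that
\begin{equation}\label{E:support}
\max_{\theta\in\Theta_j}\sum_{u\ \mathrm{intact}}V_u^\circ(j,\theta)\ge(\pi+\eta/2)N .
\end{equation}
\end{lemma}

Thus the genuine supporters of a covariate need not outnumber the outliers. They need only exceed the chance level $\pi N$. This leads to the main result.

\begin{theorem}\label{T:main}
Consider either level of contamination and either of (Adv) and (Hub). Assume (A1) and (A2), and let $\eta,\delta\in(0,1)$ and $p\ge2$. Put $m'=0$ at level (C) and $m'=m$ at level (O). There is a constant $C$, depending only on $(\eta,B,\mu,\mathcal F,q)$, such that the following results hold.
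\begin{itemize}
\item[a)] Assume (A3), $\|\beta\|_\infty\le B$ and $N\ge C\{s\log p+m'+\log(1/\delta)\}$. The conditional version has list size at most $7000\,s/\eta^4$. With probability at least $1-\delta$, it retains every $j$ with $\kappa_\eps(P_j^C)>\eta$.

\item[b)] Assume (A3) or (A3$'$), $\|\beta\|_2\le B$ and $N\ge C\{\log p+m'+\log(1/\delta)\}$. The marginal version has list size at most $Cs$. With probability at least $1-\delta$, it retains every $j$ with $\kappa_\eps(P_j^M)>\eta$.

\item[c)] Let $P$ be the law $P_{t,F,H}$ with $h=0$, and let $\eps>\eps^*(P)$. Fix any $(s-1)$-sparse $\gamma$ and any procedure of list size $d$, which may know $t$, $\gamma$ and $F$. There are a position $j\notin\operatorname{supp}\gamma$ and a contamination such that, when $\beta$ equals $\gamma$ with $t$ inserted at $j$,
\[
\Pr(j\in\Sh)\le\frac{d}{p-s+1}+\exp\big[-N\{\eps-\eps^*(P)\}^2/2\big].
\]
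\end{itemize}
Consequently, under (A1)--(A3), the breakdown point of screening at $t$ is exactly $\Delta(P)$ for (Adv) and exactly $1-1/\Lambda(P)$ for (Hub).
\end{theorem}

Suppose that $\mu$ has unbounded support, and fix any $\eps<1$ under (Hub).
By Theorem~\ref{T:pop}, every nonzero slope has a positive margin.
The margin is Lipschitz in total variation, and the laws with slopes bounded away from zero form a compact set (Appendix~\ref{S:proofmain}). So one $\eta$ serves for all of them.
Part (b) then gives sure screening in time linear in $p$, with $\log p$ as large as a constant times $N$.

This conclusion also covers randomly placed outlying observations in small clusters. A cluster of size $n_0$ has no marked observation with probability $(1-\eps)^{n_0}>0$, so the result at level (C) applies.

\subsection{Comparison with Marginal Ranking}

A \emph{ranking rule} computes one statistic for each covariate from that covariate's column and $(y,Z)$, using the same function for all columns. It keeps the $d$ largest, breaking ties at random. DPD-SISP is a ranking rule whenever its proxy depends only on $(y,Z)$.

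\begin{proposition}\label{P:rank}
Assume (A2) and (A3), with one active covariate $j$ of any strength. Under (Hub) with $\eps\ge1/2$, at either level, there is a contamination under which every ranking rule with $d<p$ has
\[
\Pr(j\in\Sh)\le\frac{p-1}{2(p-d)} .
\]
\end{proposition}

So no choice of robust loss takes a ranking rule beyond $1/2$. Information must be shared between covariates, and one load per unit is enough.

\subsection{Sure Screening under the Gaussian LMM}

We now let the cluster size grow and $\eps$ approach one. In this subsection whole clusters are replaced under (Adv), and the following assumption replaces those of Section~\ref{S:model}.
\begin{itemize}
\item[(G)] All clusters have size $n_0$, and $\operatorname{rank}Z_i\le n_0-\nu$ with $\nu\ge1$. The rows of $X$ are IID $\mathcal N(0,\Xi)$ for a correlation matrix $\Xi$. The errors are IID $\mathcal N(0,\sigma^2)$. The law of $(Z,b)$ is arbitrary, and $X$, $e$ and $(Z,b)$ are independent.
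\end{itemize}
Let $A_i$ be a $\nu\times n_0$ matrix with orthonormal rows and $A_iZ_i=0$. Define
\[
T_{ij}=\frac{\langle A_ix_{ij},A_iy_i\rangle}{\|A_iy_i\|},\qquad
\hat r_{ij}=\frac{T_{ij}}{\|A_ix_{ij}\|},
\]
and set both to zero where they are undefined. Neither statistic uses a proxy matrix or a variance component.

\begin{theorem}\label{T:large}
Assume (G) with $\Xi=I$. Let $\nu\to\infty$, $\nu/n_0\to1$, $m/\log p\to\infty$, $s=o(p)$ and $\|\beta\|_2=o(\sigma)$. Fix $a>0$ and $\eps\in(0,1)$.
\begin{itemize}
\item[a)] If $\eps<2\Phi(a/2)-1$, then Algorithm~\ref{A:cap} with the votes $1\{\pm T_{ij}>a/2\}$ and a standard tuning has list size $O(s)$. With probability tending to one, it retains every $j$ with $|\beta_j|\ge a\sigma/\sqrt\nu$.
\item[b)] If $\eps>2\Phi(a/2)-1$, then every procedure of list size $o(p)$ retains a single active covariate with coefficient $a\sigma/\sqrt\nu$ with worst-case probability tending to zero.
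\end{itemize}
\end{theorem}

The signal boundary is therefore
\[
|\beta_j|=\frac{2\sigma}{\sqrt\nu}\,\Phi^{-1}\!\Big(\frac{1+\eps}2\Big),
\]
and nothing special happens at $\eps=1/2$. For example, a coefficient of $3.3$ within-cluster standard errors survives the replacement of $90\%$ of the clusters.

The last theorem is non-asymptotic. Put $\alpha=1-\eps>0$, and let $r_j$ be the correlation between covariate $j$ and $X\beta+e$ in one observation.

\begin{theorem}\label{T:rate}
Assume (G). There are universal constants $C$ and $p_0$ such that the following results hold.
\begin{itemize}
\item[a)] Let $r\in(0,1]$ and $\delta\in(0,1)$. Let the integer $s_1\ge1$ bound the number of $k$ with $|r_k|>r/2$, and suppose that
\begin{equation}\label{E:rate}
\nu r^2\ge C\Big\{\log\frac2\alpha+\frac{\log(p/\delta)}{1+\alpha^2m}\Big\}.
\end{equation}
Algorithm~\ref{A:cap} with the votes $1\{|\hat r_{ij}|\ge3r/4\}$, $\tau=\alpha/2$ and $K=2s_1$ has list size at most $4s_1/\alpha$. With probability at least $1-\delta$, it retains every $j$ with $|r_j|\ge r$.

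\item[b)] Let $\Xi=I$, $\alpha\le1/16$, $p\ge p_0$, $1\le d\le p^{1/4}$, $\alpha^2m\ge\log(3d)$ and $r^2\le1/2$. Suppose that
\[
n_0r^2\le\frac1{480}\Big\{\log\frac1\alpha+\frac{\log p}{\alpha^2m}\Big\}.
\]
Then every procedure of list size $d$ retains a single active covariate with $r_j=r$ with worst-case probability at most $1/2$.

\item[c)] Let $L=\lfloor m/\lceil\alpha m\rceil\rfloor$, and take any $L$ coefficient vectors with disjoint supports of size $s$. For one of them and some contamination, a procedure of list size $d$ retains the whole support with probability at most $d/(Ls)$.
\end{itemize}
\end{theorem}

Part (a) allows any correlation between covariates. One may take $s_1=s$ if $\Xi=I$. In general one may take $s_1=\lceil4\lambda_{\max}(\Xi)/r^2\rceil$, because $\sum_kr_k^2\le\lambda_{\max}(\Xi)$. The list is thus of the usual SIS size times $1/\alpha$, and Part (c) shows that this factor is needed at any signal strength.

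When $n_0\le2\nu$ and $\delta$ is fixed, Part (b) shows that \eqref{E:rate} is the minimax rate in the stated range.
Although $\alpha m$ clusters are intact, $\log p$ is divided by only $\alpha^2m$. The reason is that two rival sets of $\alpha m$ clusters can overlap in about $\alpha^2m$ clusters, and only the overlap can show that they conflict.

\section{Concluding Remarks}

For independent covariates of known law, the breakdown point of screening is determined by the power curve of a test on one unit. It can be far above one half, and capped voting attains it.

The constants in Theorem~\ref{T:main} are large when the margin is small, as it is for weak signals under heavy contamination. We have not optimized them or studied the procedures numerically.
We do not determine the exact breakdown point for unknown covariate laws, or for adversarially placed observations in clusters of bounded size.
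For several strong signals in small clusters under (Adv), the optimum is attained here only by the conditional version, whose cost is exponential in $s$.

\appendix
\section{Proofs of the Results}\label{APP}

\subsection{Proof of Theorem \ref{T:pop}}

Suppose that $\varphi$ takes values in $[0,1]$ and that $\ell(v)=\int\varphi(x,v)\mu(dx)\le\pi$ for all $v$. Then $\varphi+(1-\varphi)(\pi-\ell)/(1-\ell)$, with $0/0=0$, is a vote of level $\pi$ that dominates $\varphi$. So $E_P\varphi\le g_P(\pi)$. In particular, $g_P$ is nondecreasing.

\medskip\noindent\textbf{Proof of Part (a):}
A vote of level $\pi$ has mean $\pi$ under every $\mu\otimes Q$. Hence $g_P(\pi)-\pi\le\Delta$.

For the converse, consider $\int\varphi\,(f-\psi)\,d(\mu\otimes\lambda)$. Here $\varphi$ ranges over the weak-$*$ compact convex set $\{0\le\varphi\le1\}$ in $L^\infty(\mu\otimes\lambda)$, and $\psi$ over probability densities in $L^1(\lambda)$. The expression is affine and continuous in each argument, so the infimum and supremum may be exchanged (Sion, 1958). Thus
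\[
\Delta\le\inf_\psi\TV(P,\mu\otimes\psi\lambda)=\sup_\varphi\Big\{E_P\varphi-\operatorname*{ess\,sup}_v\int\varphi\,d\mu\Big\}.
\]
Setting $\varphi=0$ on a $\lambda$-null set of $v$ turns the essential supremum into a supremum. The right side is therefore at most $\sup_\pi\{g_P(\pi)-\pi\}$.

Next, $E_P\varphi\le\pi\int f^*d\lambda$ for every vote of level $\pi$. Conversely, let
\[
f_\pi(v)=\sup\{c:\mu(f(\cdot,v)\ge c)\ge\pi\}.
\]
Then $\varphi=\pi1\{f\ge f_\pi\}/\mu(f(\cdot,v)\ge f_\pi(v))$ is a vote of level $\pi$, and $E_P\varphi\ge\pi\int f_\pi d\lambda$. As $\pi\downarrow0$ we have $f_\pi\uparrow f^*$, and monotone convergence gives the second identity. The statement on $\kappa_\eps$ follows from the two identities.

\medskip\noindent\textbf{Proof of Part (b):}
Choose $R$ with $\Pr(\|h+\xi\|\le R)\ge1/2$. For any $L$, choose $a_1,\dots,a_L$ in the support of $\mu$ so that the closed balls $W_l$ with centres $ta_l$ and radius $R+|t|$ are disjoint. Let $U_l$ be the unit ball about $a_l$, and put $\pi=\min_l\mu(U_l)>0$. The function
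\[
\varphi=\sum_l\frac{\pi}{\mu(U_l)}1\{x\in U_l,\ w\in W_l\}
\]
has $\ell(v)\le\pi$ and $E_P\varphi\ge L\pi/2$. So $\Lambda\ge L/2$ for every $L$.

If $\mu$ has no atoms, take $\varphi=1\{\|w-tx\|\le R\}$. Then $\sup_v\ell(v)$ is at most the supremum of the $\mu$-masses of balls of radius $R/|t|$, which tends to zero. Also $E_P\varphi=\Pr(\|h+\xi\|\le R)$. Let $|t|\to\infty$ and then $R\to\infty$. \qed

\subsection{Proof of Lemma \ref{L:cap}}

The size bound is \eqref{E:size}. By Hoeffding's inequality and a union bound, with the stated probability,
\begin{equation}\label{E:pairs}
\frac1N\sum_{u=1}^N\{V_u^\circ(k,\theta)-\pi\}\{V_u^\circ(k',\theta')-\pi\}\le2\zeta
\end{equation}
for all pairs of candidates with $k\notin\mathcal E\cup\mathcal N(k',\theta')$. This event involves only the clean data. Assume that it holds, and run the algorithm on any contaminated data set.

With $\theta_k$ the values chosen by the algorithm, put
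\[
D_u=\sum_{k\in\Sh\setminus\mathcal E}\{V_u^\circ(k,\theta_k)-\pi\}.
\]
Expand $N^{-1}\sum_uD_u^2$ over ordered pairs $(k,k')$. At most $d_0s_0$ pairs have $k\in\mathcal N(k',\theta_{k'})$, and each contributes at most $1$. The others satisfy \eqref{E:pairs}. Hence
\[
\frac1N\sum_uD_u^2\le d_0s_0+2\zeta d_0^2\le3\zeta d_0^2 .
\]
If an intact unit $u$ is ever closed, then $\sum_{k\in\Sh}V_u^\circ(k,\theta_k)\ge K$. Since $|\Sh|\le d_0$ and $d_0\ge16s_0/\eta$,
\[
D_u\ge\tau d_0-1-s_0-\pi d_0\ge\eta d_0/8 .
\]
By Markov's inequality, at most $192\zeta N/\eta^2=\eta N/4$ intact units are ever closed.

If $j$ satisfies \eqref{E:support}, then at its turn the open intact units give it at least $(\pi+\eta/4)N=\tau N$ votes. Replaced units cannot lower this total, since votes are nonnegative. So $j$ is selected. \qed

\subsection{Proof of Theorem \ref{T:main}}\label{S:proofmain}

At level (O) we condition on $(Z,b)$ throughout, so that the units are independent.

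\medskip\noindent\textbf{Proof of Parts (a) and (b):}

\emph{Step 1: the dictionaries.} Define
\[
\omega(c)=\sup_{F\in\mathcal F}\TV\{\Law(\xi+c,Z),\Law(\xi,Z)\}.
\]
For each $F$ this distance tends to zero with $c$, by continuity of translation in $L^1$. It is $2$-Lipschitz in $F$, and $\mathcal F$ is compact. So $\omega(c)\to0$ as $c\to0$.

Let $\mathcal P$ consist of the laws $P_{t,F,H}$ with $|t|\le B^2$, $F\in\mathcal F$ and $E\|h\|^2\le B^3E\|x\|^2$. It contains every $P_j^C$ in Part (a) and every $P_j^M$ in Part (b). The parameter set is compact when $H$ has the weak topology. Along a convergent sequence of parameters, we may assume that $h_l\to h$ almost surely. Then
\[
\TV(P_{t_l,F_l,H_l},P_{t,F,H})\le\TV(F_l,F)+E\,\omega\{(t_l-t)x+h_l-h\}\to0 .
\]
So $\mathcal P$ is compact in total variation, and so is the image of any closed subset of the parameters.

Take a finite $\eta/24$-net of $\mathcal P$. For each of its points $P'$, put in $\mathcal D_\pi$ a vote of level $\pi$ with power at least $g_{P'}(\pi)-\eta/24$. Both $E_P\varphi$ and $g_P(\pi)$ are $1$-Lipschitz in $P$. Therefore
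\begin{equation}\label{E:dict}
\max_{\varphi\in\mathcal D_\pi}E_P\varphi\ge g_P(\pi)-\eta/8\qquad\text{for all }P\in\mathcal P .
\end{equation}

\emph{Step 2: the grids.} Choose $c_0>0$ with $\omega(c)\le\eta/24$ for $\|c\|\le2c_0$.

For the entries of $\gamma$, use a grid of $[-B,B]$ that contains $0$ and has mesh at most $c_0\eta/\{24s(1+E\|x\|)\}$. Let $j$ be active, and let $\gamma$ round the other entries of $\beta$ to this grid. By Markov's inequality, the rounding error $\sum_{k\ne j}x_k(\beta_k-\gamma_k)$ has norm above $c_0$ with probability at most $\eta/24$. Under (A3) it is independent of $(x_j,\xi,Z)$.

At level (O), let $\mathcal G$ be a finite $c_0/B$-net of the ball of radius $B\sqrt{24/\eta}$ in $\mathbb R^q$. Clusters with $b_i$ outside this ball contain at most $\eta n/24$ observations. In the other clusters, a nearest grid point $\tilde b_i$ satisfies $|z_u^\top(b_i-\tilde b_i)|\le c_0$.

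These three errors add up to at most $\eta/8$. Let $P$ be $P_j^C$ with $j$ active in Part (a), or $P_j^M$ in Part (b). With \eqref{E:dict}, we obtain $\theta\in\Theta_j$ such that
\begin{equation}\label{E:mean}
\frac1N\sum_uEV_u^\circ(j,\theta)\ge g_P(\pi)-\eta/4 .
\end{equation}
Inactive covariates in Part (a) have no positive margin and need not be considered.
The number of candidates satisfies $\log M\le C(s\log p+m')$ in Part (a), and $\log M\le C(\log p+m')$ in Part (b).

\emph{Step 3: verification of (B1).} Under (A3), take $\mathcal E=\operatorname{supp}\beta$ and $\mathcal N(k',\theta')=\{k'\}\cup\operatorname{supp}\gamma'$. Let $k$ lie outside both sets. Then $x_k$ is independent of $y$, $Z$ and the other covariates. It appears neither in $V^\circ(k',\theta')$ nor, since $\gamma_k=0$, in $y-X\gamma$. Integrating over $x_k$ first and using \eqref{E:level}, the expectation in (B1) is zero.

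Under (A3$'$), fix a small $\zeta'\in(0,1/2)$ and take
\[
\mathcal E=\{k:|(\Xi\beta)_k|>\zeta'\},\qquad \mathcal N(k',\theta')=\{k:|\Xi_{kk'}|>\zeta'\}.
\]
Both sets have at most $s_0=\lceil B^4/\zeta'^2\rceil$ elements. For $k$ outside them, put $c=\Xi_{kk'}$ and $t=(\Xi\beta)_k$. Gaussian regression gives
\[
x_{k'}=cx_k+\sqrt{1-c^2}\,x',\qquad X\beta=tx_k+t'x'+h,
\]
where $x_k$, $x'$ and $h$ are independent, $x'\sim\mu$, and $|t'|\le B^{3/2}$.

If the terms $cx_k$ and $tx_k$ were absent, the expectation in (B1) would be zero, as before. Restoring them amounts to shifting $x'$ by $c'x_k$ and $\xi$ by $(t-t'c')x_k$, where $c'=c/\sqrt{1-c^2}$. This changes the joint law in total variation by at most
\[
E\big[\TV\{\mu,\mu(\cdot-c'x_k)\}+\omega\{(t-t'c')x_k\}\big].
\]
The shift $c'x_k$ lies in the support of the Gaussian law $\mu$. So this bound tends to zero with $\zeta'$, uniformly in $c$, $t$ and $t'$. Choose $\zeta'$ to make it at most $\zeta/2$. Then (B1) holds.

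\emph{Step 4: retention.} Let $\kappa_\eps(P)>\eta$, and take $\pi_0$ at which the expression defining $\kappa_\eps$ exceeds $\eta$. Then $\pi_0<1-\eta$, so one of the levels $\pi$ used by the procedure lies in $[\pi_0,\pi_0+\eta/8]$. Take $\theta$ from \eqref{E:mean} at this level.

Under (Adv), apply Hoeffding's inequality to the sum of all clean votes, and subtract at most $\eps N$ for the replaced units. Under (Hub), apply it to the sum over unmarked units. Except with probability $e^{-N\eta^2/32}$, we obtain
\[
\frac1N\sum_{u\ \mathrm{intact}}V_u^\circ(j,\theta)\ge\pi_0+\eta-\frac\eta4-\frac\eta8\ge\pi+\frac\eta2 .
\]
This is \eqref{E:support}. By Lemma~\ref{L:cap}, the total failure probability is at most
\[
(8/\eta)M^2e^{-N\zeta^2/2}+pe^{-N\eta^2/32},
\]
which is at most $\delta$ for $C$ large. The union of the lists has size at most $8d_0/\eta\le7000s_0/\eta^4$.

\medskip\noindent\textbf{Proof of Part (c):}
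Let $j\notin\operatorname{supp}\gamma$. Describe a unit by $(X,v)$, where $w=y-X\gamma$ at level (C) and $w=y-X\gamma-z^\top b_i$ at level (O). Its clean law $P^{(j)}$ arises from $P$ by drawing $X$ given $x_j$. The same step turns $\mu\otimes Q$ into $\Law(X)\otimes Q$, which does not depend on $j$.

Under (Adv), choose $Q$ with $\TV(P,\mu\otimes Q)\le(\eps+\Delta)/2$. Couple each clean unit maximally, and independently of the others, to a unit with law $\Law(X)\otimes Q$. By Hoeffding's inequality, more than $\eps N$ pairs differ with probability at most $\exp\{-N(\eps-\Delta)^2/2\}$. In that event report the clean data, and otherwise report the coupled units.

Under (Hub), the condition on $\eps$ gives $\Lambda<\infty$. Take $Q=f^*\lambda/\Lambda$. Then $\mu\otimes Q\ge P/\Lambda\ge(1-\eps)P$. Hence
\[
\{\Law(X)\otimes Q-(1-\eps)P^{(j)}\}/\eps
\]
is a probability law. Draw the marked units from it. Every observed unit then has law $\Law(X)\otimes Q$.

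Under the common law, $\sum_j\Pr(j\in\Sh)\le d$. There are at least $p-s+1$ possible positions $j$, and the bound follows. The final assertion follows from Parts (a) and (c) and Theorem~\ref{T:pop}(a). \qed

\subsection{Proof of Proposition \ref{P:rank}}

By ignoring some marks at random, the adversary can replace each unit with probability exactly $1/2$. Define $v$ as in the preceding proof, with $\gamma=0$. In a replaced unit, keep $(y,Z)$ and redraw $x_j$ from $\mu$. Draw every other covariate independently from the clean conditional law of $x_j$ given $v$.

Fix $k\ne j$. In each unit, one of $x_j$ and $x_k$ has the conditional law and the other has law $\mu$, and a fair coin decides which. So columns $j$ and $k$ are exchangeable given $(y,Z)$, and $j$ outranks $k$ with probability $1/2$. Thus $j$ outranks $(p-1)/2$ covariates on average. If it is retained, it outranks at least $p-d$. Markov's inequality gives the result. \qed

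\subsection{Proof of Theorem \ref{T:large}}

Given $(Z,b)$, the pairs $(A_iX_i,A_iy_i)$ are independent. Each consists of $\nu$ IID rows from the linear model without random effects.

\medskip\noindent\textbf{Proof of Part (a):}
Take $\pi=1-\Phi(a/2)$, $\eta=2\Phi(a/2)-1-\eps$ and $s_0=s$. There are $M=2p$ candidates. For inactive $k$, the statistic $T_{ik}$ is standard normal given $y_i$, $Z_i$ and the other covariates. So (B1) holds with $\mathcal E=\operatorname{supp}\beta$ and $\mathcal N(k',\theta')=\{k'\}$.

For active $j$, Gaussian regression of $A_ix_{ij}$ on $A_iy_i$ shows that $T_{ij}$ has the law of
\[
r_j\chi_\nu+\sqrt{1-r_j^2}\,G,\qquad r_j=\beta_j/(\sigma^2+\|\beta\|_2^2)^{1/2},
\]
with $G$ standard normal and independent of $\chi_\nu$. If $|\beta_j|\ge a\sigma/\sqrt\nu$, the vote with the sign of $\beta_j$ therefore has mean at least $\Phi(a/2)-o(1)$, uniformly in $j$.

By Hoeffding's inequality, with probability tending to one, every such $j$ receives at least
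\[
\{\Phi(a/2)-\eps-o(1)\}m=\{\pi+\eta-o(1)\}m
\]
intact votes. Lemma~\ref{L:cap} applies, since $m/\log p\to\infty$.

\medskip\noindent\textbf{Proof of Part (b):}
Given $(Z,b)$, compare one cluster having the single coefficient $t=a\sigma/\sqrt\nu$ with one having $\beta=0$. Their total variation distance is
\[
E\{2\Phi(t\chi_{n_0}/(2\sigma))-1\}\to2\Phi(a/2)-1<\eps .
\]
The law with $\beta=0$ does not depend on $j$. The coupling in the proof of Theorem~\ref{T:main}(c) now gives the result. \qed

\subsection{Proof of Theorem \ref{T:rate}}

\noindent\textbf{Proof of Part (a):}
Condition on $(Z,b)$. Then $\hat r_{ij}$ is the uncentred sample correlation of $\nu$ IID Gaussian pairs. Apply Bernstein's inequality to its three standardized second moments. For a universal $c>0$, this gives
\[
\Pr(|\hat r_{ij}-r_j|\ge r/4)\le\pi_e:=6e^{-c\nu r^2}.
\]
Call a clean vote \emph{wrong} if it is $1$ while $|r_j|\le r/2$, or $0$ while $|r_j|\ge r$. Put $l=\lfloor\alpha^2m/16\rfloor$. The probability that some covariate has more than $l$ wrong votes is at most
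\[
p\binom m{l+1}\pi_e^{\,l+1}\le p\,(16e\pi_e/\alpha^2)^{l+1}.
\]
Since $l+1\ge(1+\alpha^2m)/17$, condition \eqref{E:rate} makes this at most $\delta$. Assume that no covariate has more than $l$ wrong votes.

The votes are binary, so no load exceeds $K$, and $|\Sh|\le K/\tau=4s_1/\alpha$. A closed intact cluster has voted for $2s_1$ selected covariates, and at least $s_1$ of these votes are wrong. So at most $|\Sh|\,l/s_1\le\alpha m/4$ intact clusters are ever closed. A covariate with $|r_j|\ge r$ thus has at least $\alpha m-l-\alpha m/4\ge\tau m$ open supporters at its turn, and is selected.

\medskip\noindent\textbf{Proof of Part (b):}
We may omit the random effects, since the same terms $Z_ib_i$ can be added afterwards to the clean and the contaminated responses. Scale $y$ to unit variance.

Let $\ell(x,y)$ be the density of the active covariate and the response in one cluster, relative to the product of their marginals. The Kullback--Leibler divergence from this product is $-\frac{n_0}2\log(1-r^2)\le n_0r^2$. Under the product law,
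\begin{equation}\label{E:chi}
E\ell^2=(1-r^2)^{-n_0}\le e^{2n_0r^2}.
\end{equation}
The hypothesis implies one of the following two cases.

\emph{Case 1: $n_0r^2\le\frac12\log(1/\alpha)$.} The Bretagnolle--Huber inequality gives
\[
1-\TV\ge\tfrac12e^{-n_0r^2}\ge\tfrac12\sqrt\alpha\ge2\alpha .
\]
So a maximal coupling to the law in which $y$ is independent of $X$ leaves each cluster unchanged with probability at least $2\alpha$. Here $\alpha m\ge1/\alpha\ge16$. By Chernoff's bound, fewer than $\alpha m$ clusters are unchanged with probability at most $e^{-\alpha m/4}\le e^{-4}$. As in Theorem~\ref{T:main}(c), some $j$ is retained with probability at most $d/p+e^{-4}<1/2$.

\emph{Case 2: $n_0r^2\le\log p/(240\alpha^2m)$.} We plant many overlapping explanations, as in the semi-random clique lower bound of Steinhardt (2017).

Choose a uniformly random set $\mathcal K$ of $4d$ covariates. For each $k\in\mathcal K$, independently choose a uniformly random set $I_k$ of $\lceil\alpha m\rceil$ clusters. Draw the $y_i$ from their marginal law. Given these, draw all $x_{ik}$ independently: from the conditional law of an active covariate if $k\in\mathcal K$ and $i\in I_k$, and from $\mathcal N(0,I)$ otherwise. Finally choose $J$ uniformly from $\mathcal K$. Given $\mathcal K$, the index $J$ is independent of these data. So any procedure applied to them has $\Pr(J\in\Sh)\le1/4$.

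Condition on $(J,I_J)$. We bound the distance between the planted data in the clusters $I_J$ and clean data with active covariate $J$.

For $k\ne J$, the overlap $|I_k\cap I_J|$ is hypergeometric with mean at most $4\alpha^2m$. It exceeds $l_0=30\alpha^2m$ with probability at most
\[
(4e/30)^{l_0}\le e^{-l_0}\le(3d)^{-30}.
\]
So, except with probability $4d(3d)^{-30}<0.01$, all overlaps are at most $l_0$. Condition on these overlap sets, but not on the positions of the other members of $\mathcal K$.

Start from clean data on $I_J$, and plant the other $4d-1$ columns one at a time. At each step condition on the earlier positions. The new position is uniform among $p'\ge p-4d$ columns, which are standard normal and independent of everything else. If the overlap set is $I$, the likelihood ratio of the step is
\[
\frac1{p'}\sum_k\prod_{i\in I}\ell(x_{ik},y_i).
\]
Given the responses, its terms are independent and each product has mean one. By \eqref{E:chi}, its variance is at most $e^{2n_0r^2l_0}/p'\le p^{1/4}/p'$. Total variation is at most half the square root of this variance. By convexity and the triangle inequality, the total distance is at most
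\[
0.01+2d\,\{p^{1/4}/(p-4d)\}^{1/2}<1/4
\]
for $p\ge p_0$, since $d\le p^{1/4}$.

We can therefore couple the planted data with a full clean sample having active covariate $J$, so that they agree on $I_J$ with probability above $3/4$. Report the planted data when they agree, and the clean data otherwise. This is an admissible contamination, and $\Pr(J\in\Sh)\le1/2$. The same bound holds for some fixed value of $J$.

\medskip\noindent\textbf{Proof of Part (c):}
Split the clusters into $L$ groups of at least $\lceil\alpha m\rceil$ clusters each. Generate the responses in the $l$-th group with the $l$-th coefficient vector. The resulting data are an admissible contamination of each of the $L$ models. A list of size $d$ contains at most $d/s$ of the supports, so the $L$ success probabilities sum to at most $d/s$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

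Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R. and Walsh, T. (2017). Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48.

Balcan, M.-F., Blum, A. and Vempala, S. (2008). A discriminative framework for clustering via similarity functions. \emph{STOC}.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. Roy. Statist. Soc. B}, 80.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.

Chen, Z., Compton, S., Kane, D. and Li, J. (2025). High-accuracy list-decodable mean estimation. Preprint.

Das, A., Jain, A., Kong, W. and Sen, R. (2023). Efficient list-decodable regression using batches. \emph{ICML}.

Davies, P. L. and Gather, U. (2005). Breakdown and groups. \emph{Ann. Statist.}, 33.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

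Diakonikolas, I., Kane, D. M., Karmalkar, S., Liu, S. and Pittas, T. (2025). Batch list-decodable linear regression via higher moments. \emph{ICML}.

Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2022). List-decodable sparse mean estimation via difference-of-pairs filtering. \emph{NeurIPS}.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. Roy. Statist. Soc. B}, 70.

Ghosh, A. and Thoresen, M. (2021). A robust variable screening procedure for ultra-high dimensional data. \emph{Stat. Methods Med. Res.}, 30.

Ghosh, A. and Thoresen, M. (2026). Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.

Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. \emph{IEEE Trans. Inform. Theory}, 66.

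Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. \emph{NeurIPS}.

Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. \emph{Biometrics}, 38.

Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. \emph{Ann. Statist.}, 40.

Peters, D. and Skowron, P. (2020). Proportionality and the limits of welfarism. \emph{ACM Conference on Economics and Computation}.

Polyanskiy, Y. (2013). Saddle point in the minimax converse for channel coding. \emph{IEEE Trans. Inform. Theory}, 59.

Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. \emph{SODA}.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}, 8.

Steinhardt, J. (2017). Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120.

Wang, X., Peng, P. and Dunson, D. B. (2014). Median selection subset aggregation for parallel inference. \emph{NeurIPS}.

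\endgroup
\end{document}
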